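\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\bs{\boldsymbol}
\def\cM{\mathcal M}
\def\cT{\mathcal T}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Resource Allocation in Multi-Antenna Multiple Access Channels: Exact Projection in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a concave utility of the user rates over the capacity region of a Gaussian multiple-access channel with $M$ users and $r$ receive antennas. For $r=1$, ParandehGheibi, Eryilmaz, Ozdaglar and M\'edard gave a gradient projection method that takes $O(M^3\log M)$ time per iteration, using approximate projections and small stepsizes. We show that, for every fixed $r$, the exact Euclidean projection of an arbitrary point on the capacity region can be computed deterministically with $M\log^{O(1)}\kappa$ operations. Here $\kappa$ is the dynamic range of the signal and noise powers, and the exponent depends only on $r$. Each iteration therefore takes near-linear time, whatever the stepsize. The same bound holds for finding a most violated capacity constraint and for computing the max-min fair rates. The main step is to confine all nearly most violated constraints to a few explicitly constructed products of chains.
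\end{abstract}

\section{Introduction}
A receiver shared by many transmitters must select an operating point in a capacity region that has one constraint for every subset of the users. For Gaussian channels this region is a polymatroid, so a linear utility is maximized by a greedy rule \cite{edmonds,tse}. Nonlinear utilities are harder. ParandehGheibi \emph{et al.} \cite{source,journal} treated general concave utilities for a single-antenna receiver by a gradient method that projects successively on violated constraints. They proved that at most $M$ constraints are violated after a sufficiently short step, where $M$ is the number of users, and obtained an approximate projection in $O(M^3\log M)$ time. For users with a common fixed power and subgradients of norm at most $B$, their condition requires a stepsize of order $B^{-1}M^{-5/2}$ or less.

In this paper, we compute the projection exactly, in near-linear time, for every stepsize and for any fixed number $r$ of receive antennas.

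Our main result, Theorem \ref{thm:main}, is a deterministic algorithm that projects any point on the capacity region with
\[
O(M\log^{\gamma}\kappa)\ \text{ operations},\qquad
\kappa=\frac{1+\sum_i P_i}{\min\{1,P_1,\dots,P_M\}},
\]
where $P_i$ is the received signal-to-noise ratio of user $i$ and $\gamma$ depends only on $r$. If the $P_i$ and their reciprocals are bounded by a polynomial in $M$, the bound is $M\log^{O(1)}M$, which is optimal up to the logarithmic factors. It does not depend on the point being projected or on the angles between the channels of the users. Theorem \ref{thm:sfm} finds a most violated constraint within the same bound. These are asymptotic results in $M$. Our exponent $\gamma$ is exponential in $r$, and we do not claim that the algorithm is practical.

The closest earlier results are as follows. For $r=1$ the rank function is a concave function of a weighted sum, and a most violated constraint is found by sorting the users by the ratio of rate to power. The decomposition algorithm of Fujishige and Groenevelt \cite{fujishige,groenevelt} then gives the exact projection in $O(M^2\log M)$ time. Algorithms running in $O(M\log M)$ time are known for projection with equal powers (see \cite{blondel}) and for linear utilities with box constraints \cite{wan}. For $r\ge2$ the rank function is a log-determinant and the sorting rule no longer applies. Fair rates for such regions were studied through the general polymatroid structure in \cite{maddah,shum}. The iterative methods of \cite{mohseni,umer} address the related problems in which the transmit covariances are also optimized. A most violated constraint can be found by general submodular function minimization, for which the recent randomized algorithm of Ene and Nguyen \cite{ene} uses $O(M^2\log M)$ evaluations and $M^3\log^{O(1)}M$ further time. The near-linear algorithm of \cite{als} is approximate, with a cost polynomial in the reciprocal of the error. For $r\ge 2$ we know of no earlier exact subquadratic algorithm, even for deciding whether a rate vector is achievable.

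We use several classical tools: monotonicity of minimizers \cite{topkis}, the divide-and-conquer search of multidimensional Monge arrays \cite{ap}, cuttings of hyperplane arrangements \cite{matousek,chazelle}, and parametric search \cite{megiddo}. The new part is the construction of orderings of the users to which the Monge search applies. We divide the users into a bounded number of classes within which every two users interfere strongly. A convex penalty on the total power of each class can then be added without destroying submodularity, and with all classes penalized the near-minimizers are close to one another. Searching over the center of a penalty is in the spirit of the parametric treatment of a concave term by Fujishige and Iwata \cite{fi}.

Section II describes the channel. Section III states the utility maximization problem and recalls the structure of the projection. Section IV proves the complexity bounds, and Section V concludes. The orderings are constructed in the Appendix.

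We write $\cM=\{1,\dots,M\}$. For numbers or matrices $a_i$ indexed by users, $a(S)=\sum_{i\in S}a_i$, and $a(\bs z)=\sum_i z_ia_i$ for a vector $\bs z$. Sets are identified with their indicator vectors. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\preceq$ is the positive semidefinite order. Running time counts arithmetic operations, comparisons, square roots and logarithms of real numbers, each at unit cost. Constants in $O(\cdot)$ depend only on $r$.

\section{System Model}
In each channel use the receiver observes
\begin{equation}
\bs Y=\sum_{i=1}^M H_i\bs X_i+\bs Z\in\mathbb R^r,
\end{equation}
where the channel matrices $H_i$ are fixed and known and $\bs Z$ is white Gaussian noise with covariance $N_0I$. The input $\bs X_i$ may have any dimension, and its covariance is at most a given matrix $Q_i$. For a single-antenna transmitter this is the usual power constraint. Our algorithms take as input the positive semidefinite $r\times r$ matrices $A_i=H_iQ_iH_i^\top/N_0$. We assume $P_i=\tr A_i>0$, since otherwise user $i$ has rate zero.

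We measure rates in units of half a nat. The capacity region is then \cite{yu}
\begin{equation}
C_g=\{\bs R\in\mathbb R_+^M:\ R(S)\le f(S)\ \text{for all } S\subseteq\cM\},
\qquad f(S)=\log\det K(S),\qquad K(S)=I+A(S).
\end{equation}
Its \emph{dominant face} consists of the points with $R(\cM)=f(\cM)$. The model of \cite{source} is the case $r=1$. Complex channels are included by doubling $r$, and a fixed number of parallel subchannels with fixed powers by taking the $A_i$ block diagonal.

With $\kappa$ as in the Introduction, put
\begin{equation}\label{constants}
\Lambda=1+r\log\kappa,\qquad d=\frac{r(r+1)}2,\qquad q=7^r,\qquad \epsilon_0=\frac{1}{2^{11}r^2\kappa^2}.
\end{equation}
Then $\kappa\ge M+1$, so $\log M\le\Lambda$, and also $f(\cM)\le\Lambda$. The formula for $f$ makes sense for every $\bs z\in[0,1]^M$. Writing $K=K(\bs z)$ and using $K\preceq(1+\sum_iP_i)I$, we have
\begin{equation}\label{derivatives}
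\partial_if=\tr(K^{-1}A_i)\ge\frac1\kappa,\qquad
\partial_i\partial_jf=-\tr(K^{-1}A_iK^{-1}A_j)\le0,\qquad
\partial_i^2f\le-\frac{(\partial_if)^2}{r}\le-\frac1{r\kappa^2}.
\end{equation}
In particular $f$ is increasing, and it is submodular: $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$.

\section{Resource Allocation in the Multi-Antenna Channel}
The rate allocation problem is
\begin{equation}\label{problem}
\text{maximize } u(\bs R)\quad\text{subject to } \bs R\in C_g.
\end{equation}

\begin{assumption}\label{ass}
The utility $u$ is concave on $C_g$, and at each point of $C_g$ a subgradient of norm at most $B$ is available.
\end{assumption}

Let $\mathcal P$ be the exact Euclidean projection on $C_g$. The following description of $\mathcal P$ is known \cite{fujishige}, \cite[Ch.~8]{bach}. We include a proof for completeness.

\begin{proposition}\label{prop:levels}
Let $\bs y\in\mathbb R^M$, let $\bs b$ be its projection on the dominant face, and let $\bs w=\bs y-\bs b$.
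\begin{itemize}
\item[(i)] Every \emph{level set} $S=\{i:w_i>\theta\}$, $\theta\in\mathbb R$, satisfies $b(S)=f(S)$.
\item[(ii)] The components of $\mathcal P(\bs y)$ are $R_i=\max\{0,\min\{y_i,b_i\}\}$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The point $\bs b$ maximizes $\bs w^\top\bs z$ over the dominant face. On that face, with $\theta_0=\min_iw_i$,
\[
\bs w^\top\bs z=\theta_0f(\cM)+\int_{\theta_0}^\infty z(\{i:w_i>\theta\})\,d\theta .
\]
The greedy vertex for the decreasing order of $\bs w$ meets the constraints of all level sets with equality \cite{edmonds}. Hence every maximizer does, which proves (i).

The vector $\bs R$ in (ii) is feasible because $0\le\bs R\le\bs b$. For $\bs z\in C_g$, part (i) gives
\[
(\bs y-\bs R)^\top(\bs z-\bs R)=\int_0^\infty (z-b)(\{i:w_i>\theta\})\,d\theta+\sum_{i:\,y_i<0}y_iz_i\le0 .
\]
This inequality characterizes the projection.
\end{IEEEproof}

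Starting from $\bs R^0=0$, the gradient projection method is
\begin{equation}\label{iteration}
\bs R^{k+1}=\mathcal P(\bs R^k+\alpha^k\bs g^k),
\end{equation}
where $\bs g^k$ is the subgradient at $\bs R^k$. Its standard convergence bounds are as follows.

\begin{proposition}\label{prop:convergence}
Let $\bs R^*$ solve (\ref{problem}).
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, if $\alpha^k=\Lambda/(B\sqrt T)$, then the average of $\bs R^0,\dots,\bs R^{T-1}$ has utility at least $u(\bs R^*)-B\Lambda/\sqrt T$.
\item[(ii)] If $u$ is $\nu$-strongly concave with a $\beta$-Lipschitz gradient, $\bs g^k=\nabla u(\bs R^k)$ and $\alpha^k=1/\beta$, then $\|\bs R^T-\bs R^*\|^2\le\Lambda^2e^{-T\nu/\beta}$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
We have $\|\bs R^0-\bs R^*\|\le f(\cM)\le\Lambda$. Concavity of $u$ and nonexpansiveness of $\mathcal P$ give
\[
2\alpha^k\big(u(\bs R^*)-u(\bs R^k)\big)\le\|\bs R^k-\bs R^*\|^2-\|\bs R^{k+1}-\bs R^*\|^2+(\alpha^kB)^2 .
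\]
Summing over $k$ and using concavity again proves (i). Part (ii) is \cite[Theorem 3.10]{bubeck}.
\end{IEEEproof}

\section{Complexity of the Projection Problem}
The counting argument of \cite{source} is specific to one antenna. Suppose that $r=2$, that half of the users have $A_i=\mathrm{diag}(1,0)$, and that the others have $A_i=\mathrm{diag}(0,1)$. At a vertex of the dominant face, $(M/2+1)^2-1$ constraints are tight, and an arbitrarily short step in a positive direction violates all of them. These constraints form a product of two chains. We shall show that a few products of chains suffice in general.

Fix $\bs x\in\mathbb R^M$ and let
\[
F(S)=f(S)-x(S).
\]
A minimizer of $F$ is a most violated constraint at $\bs x$, if any constraint is violated. We need to minimize $F$ with some users already decided.

\begin{definition}
For $L\subseteq U\subseteq\cM$, the \emph{interval} $[L,U]$ is the family of sets $S$ with $L\subseteq S\subseteq U$. Its \emph{free users} are those in $U\setminus L$, and its \emph{size} is $1+|U\setminus L|$. A member of a family of sets is \emph{$\epsilon$-optimal} for a function on that family if its value exceeds the minimum over the family by at most $\epsilon$.
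\end{definition}

All our objectives depend on a set only through a bounded number of sums, such as $A(S)$ and $x(S)$. We store an interval as the list of its free users together with these sums over $L$. Thus the users that are not free cost no time.

\begin{definition}
Partition the free users of $[L,U]$ into at most $q$ ordered lists. The sets formed by $L$ and one prefix, possibly empty, of each list constitute a \emph{prefix family}. Its size is the size of $[L,U]$.
\end{definition}

Intervals and prefix families are closed under union and intersection, so $F$ has a smallest and a largest minimizer on each of them. The next lemma is the monotonicity argument of Topkis \cite{topkis}, with errors allowed.

\begin{lemma}\label{lem:split}
Let $\mathcal L\subseteq[L,U]$ contain $L$ and $U$ and be closed under union and intersection. Let $\cT\subset\mathbb R$ satisfy $|\cT|<2^\ell$ for an integer $\ell$, and let $G_\tau$, $\tau\in\cT$, be functions on $\mathcal L$ with
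\begin{equation}\label{monge}
G_\sigma(S\cap S')+G_\tau(S\cup S')\le G_\sigma(S)+G_\tau(S')\qquad\text{for all }\sigma<\tau\text{ and }S,S'\in\mathcal L.
\end{equation}
For a median $\tau$ of $\cT$, choose a set $S_\tau$ that is $\epsilon$-optimal for $G_\tau$ on $\mathcal L\cap[L,U]$. Recurse on the smaller indices with $[L,S_\tau]$ in place of $[L,U]$, and on the larger indices with $[S_\tau,U]$. Then:
\begin{itemize}
\item[(i)] The recursion has depth at most $\ell$, the sets $S_\tau$ are nested, and the intervals in which they are sought have total size at most $|\cT|+\ell|U\setminus L|$.
\item[(ii)] The interval in which $S_\tau$ is sought contains an $(\ell-1)\epsilon$-optimal set for $G_\tau$ on $\mathcal L$. Hence $S_\tau$ is $\ell\epsilon$-optimal for $G_\tau$ on $\mathcal L$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The depth bound and the nesting follow from the construction. Intervals at the same depth have disjoint sets of free users, which proves (i).

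For (ii), let $S\in\mathcal L$ lie in the interval in which $S_\tau$ was chosen. Then $S\cup S_\tau$ and $S\cap S_\tau$ lie there too. For $\sigma<\tau$, (\ref{monge}) gives
\[
G_\sigma(S\cap S_\tau)\le G_\sigma(S)+G_\tau(S_\tau)-G_\tau(S\cup S_\tau)\le G_\sigma(S)+\epsilon .
\]
Symmetrically, $G_\sigma(S\cup S_\tau)\le G_\sigma(S)+\epsilon$ for $\sigma>\tau$. Each of the at most $\ell-1$ restrictions that precede the choice of $S_\sigma$ therefore raises the minimum of $G_\sigma$ by at most $\epsilon$.
\end{IEEEproof}

With $\epsilon=0$ we obtain a search of the kind used by Aggarwal and Park \cite{ap}.

\begin{lemma}\label{lem:search}
The smallest and largest minimizers of $F$ on a prefix family of size $n$ can be found in $O(n\Lambda^q)$ time. The algorithm uses $F$ only to compare pairs of its values. The comparisons come in $O(\Lambda^q)$ batches, each determined by the outcomes of the preceding batches.
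\end{lemma}
\begin{IEEEproof}
Once prefix sums are tabulated, each value of $F$ costs $O(1)$. We show by induction that $k$ lists require $O(n\Lambda^k)$ time and $O(\Lambda^k)$ batches. For $k=0$ there is only one set.

For $k\ge1$, let $\Pi_\tau$ be the prefix of length $\tau$ of the last list. On the prefix family of the other lists, the functions $G_\tau(S)=F(S\cup\Pi_\tau)$ satisfy (\ref{monge}) by submodularity. Lemma \ref{lem:split} minimizes all of them by solving problems with $k-1$ lists and total size $O(n\Lambda)$. Its recursion has depth $O(\Lambda)$, and problems at the same depth can be run side by side. A knockout tournament selects the best $\tau$ in $O(\Lambda)$ more batches.

Breaking ties by cardinality amounts to minimizing the submodular function $F(S)\pm\eta|S|$ for a sufficiently small $\eta>0$. This yields the smallest or the largest minimizer.
\end{IEEEproof}

The main difficulty is to find suitable prefix families. We begin with intervals on which $K(S)$ changes by at most a factor of two.

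\begin{definition}
The interval $[L,U]$ is \emph{narrow} if $\sum_{i\in U\setminus L}\tr(K(L)^{-1}A_i)\le1$.
\end{definition}

\begin{proposition}\label{prop:narrow}
Let $J$ be a narrow interval of size $n$, and put $\gamma_0=2q+2+qd/2$. In $O(n\Lambda^{\gamma_0})$ time one can construct a prefix family in $J$ that contains every $\epsilon_0$-optimal set for $F$ on $J$.
\end{proposition}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

To pass to general intervals, we use the fact that a nearly optimal set is determined by its matrix $K(S)$ through a threshold rule.

\begin{lemma}\label{lem:threshold}
Let $S$ be $\epsilon_0$-optimal for $F$ on an interval, and let $i$ be a free user. Then $\tr(K(S)^{-1}A_i)<x_i$ if $i\in S$, and $\tr(K(S)^{-1}A_i)>x_i$ if $i\notin S$.
\end{lemma}
\begin{IEEEproof}
Let $\xi=-1$ if $i\in S$ and $\xi=1$ otherwise. By (\ref{derivatives}) and Taylor's formula, changing the membership of $i$ changes $F$ by at most
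\[
\xi\big(\tr(K(S)^{-1}A_i)-x_i\big)-\frac1{2r\kappa^2}.
\]
The change is at least $-\epsilon_0>-1/(2r\kappa^2)$, so the first term is positive.
\end{IEEEproof}

We also use the cutting theorem in its weighted form \cite{matousek,chazelle}. Given $n$ hyperplanes in $\mathbb R^d$ with nonnegative weights and a number $\rho\ge1$, one can cover $\mathbb R^d$ by $O(\rho^d)$ closed, full-dimensional, possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex carry at most a fraction $1/\rho$ of the total weight. For fixed $d$, the construction is deterministic and takes $O(n\rho^d)$ time.

\begin{proposition}\label{prop:cover}
Let $J=[L,U]$ have size $n$, and suppose that
\begin{equation}\label{light}
\sum_{i\in U\setminus L}\max\{x_i,0\}\le3\Lambda .
\end{equation}
In $O(n\Lambda^{\gamma_0+d})$ time one can construct $O(\Lambda^d)$ prefix families in $J$ whose union contains every $\epsilon_0$-optimal set for $F$ on $J$.
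\end{proposition}
\begin{IEEEproof}
For each free user $i$ with $x_i>0$, take the hyperplane $\{W:\tr(WA_i)=x_i\}$ in the $d$-dimensional space of symmetric matrices, with weight $x_i$. Apply the cutting theorem with $\rho=6\Lambda$. For a simplex $\Delta$, let $N_\Delta$ be the set of users whose hyperplanes meet its interior, so that $x(N_\Delta)\le1/2$. Define
\begin{align*}
L_\Delta&=L\cup\{i\in U\setminus L:\ x_i>0\text{ and }\tr(WA_i)<x_i\text{ for all }W\in\operatorname{int}\Delta\},\\
U_\Delta&=L_\Delta\cup\{i\in N_\Delta:\ \tr(K(L_\Delta)^{-1}A_i)\le2x_i\}.
\end{align*}
Each interval $[L_\Delta,U_\Delta]$ is narrow and is found in $O(n)$ time. We apply Proposition \ref{prop:narrow} to all of them.

Let $S$ be $\epsilon_0$-optimal on $J$, and choose $\Delta$ containing $W=K(S)^{-1}$. By Lemma \ref{lem:threshold}, $S$ contains no free user with $x_i\le0$, and $W$ lies on none of the hyperplanes. If a hyperplane misses the interior of $\Delta$, then $W$ is on the same side of it as that interior. The same lemma therefore gives $L_\Delta\subseteq S\subseteq L_\Delta\cup N_\Delta$ and
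\[
\tr\big(W A(S\setminus L_\Delta)\big)\le x(N_\Delta)\le\tfrac12 .
\]
It follows that $A(S\setminus L_\Delta)\preceq K(S)/2$, and hence $K(L_\Delta)^{-1}\preceq2W$. Every $i\in S\setminus L_\Delta$ thus satisfies $\tr(K(L_\Delta)^{-1}A_i)\le2\tr(WA_i)<2x_i$. So $S$ belongs to $[L_\Delta,U_\Delta]$. It is $\epsilon_0$-optimal on this subinterval of $J$, and so lies in the corresponding prefix family.
\end{IEEEproof}

Condition (\ref{light}) can be removed when only the minimizers are required.

\begin{theorem}\label{thm:sfm}
For every $\bs x\in\mathbb R^M$ and every interval $J$ of size $n$, the smallest and largest minimizers of $F$ on $J$ can be computed in $O(n\Lambda^{\gamma_0+d+1})$ time. In particular, $O(M\Lambda^{\gamma_0+d+1})$ time suffices to decide whether a rate vector is achievable and, if it is not, to find a most violated constraint.
\end{theorem}
\begin{IEEEproof}
Under (\ref{light}), Proposition \ref{prop:cover} and Lemma \ref{lem:search} find both minimizers in $O(n\Lambda^{\gamma_0+d})$ time. In general, we start from $[L,U]=J$ and enlarge $L$ in rounds, keeping it inside every minimizer on $J$.

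In a round, first put
\[
L'=L\cup\{i\in U\setminus L:\ x_i>f(L\cup\{i\})-f(L)\}.
\]
By submodularity, adding such a user to a superset of $L$ that lacks it strictly decreases $F$. Hence every minimizer contains $L'$. Each $i\in U\setminus L'$ satisfies
\begin{equation}\label{marginal}
x_i\le f(L\cup\{i\})-f(L)\le\min\{\Lambda,\ \tr(K(L)^{-1}A_i)\}.
\end{equation}
If $[L',U]$ satisfies (\ref{light}), we solve the problem on it and stop. Otherwise, by (\ref{marginal}), we can collect users with $x_i>0$ into a set $N\subseteq U\setminus L'$ with $2\Lambda\le x(N)\le3\Lambda$. Compute the smallest minimizer $S$ on $[L',L'\cup N]$. For any minimizer $S^*$ on $J$,
\[
F(S\cap S^*)\le F(S)+F(S^*)-F(S\cup S^*)\le F(S).
\]
Since $S\cap S^*\in[L',L'\cup N]$, this forces $S\subseteq S^*$. We start the next round with $S$ in place of $L$.

The inequality $F(S)\le F(L'\cup N)$ gives $x(N\setminus S)\le f(L'\cup N)-f(S)\le\Lambda$, so $x(N\cap S)\ge\Lambda\ge1$. By (\ref{marginal}),
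\[
\frac{\det K(S)}{\det K(L)}\ge1+\sum_{i\in S\setminus L}\tr(K(L)^{-1}A_i)\ge1+x(N\cap S)\ge2 .
\]
Each round but the last thus raises $f(L)$ by at least $\log2$, and there are $O(\Lambda)$ rounds.
\end{IEEEproof}

The decomposition algorithm combined with Theorem \ref{thm:sfm} could still take quadratic time, because its splits may be unbalanced. We instead split at a median of the vector $\bs w$ of Proposition \ref{prop:levels}. The median can be located exactly because Proposition \ref{prop:cover} captures the nearly optimal sets as well as the optimal ones.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and let $\gamma=3q+qd/2+d+5$, with $d$ and $q$ as in (\ref{constants}). For every $\bs y\in\mathbb R^M$, the exact projections of $\bs y$ on $C_g$ and on its dominant face can be computed deterministically in $O(M\log^\gamma\kappa)$ time.
\end{theorem}
\begin{IEEEproof}
By Proposition \ref{prop:levels}, it suffices to compute $\bs w$. For $\theta\in\mathbb R$ let
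\begin{equation}\label{Ftheta}
F_\theta(S)=f(S)-y(S)+\theta|S|=\big(f(S)-b(S)\big)+\sum_{i\in S}(\theta-w_i).
\end{equation}
Let $J=[L,U]$ be an interval of size $n\ge2$ whose endpoints are level sets of $\bs w$. Initially $J=[\emptyset,\cM]$. The first term on the right of (\ref{Ftheta}) is nonnegative and vanishes on level sets. Hence the smallest and largest minimizers of $F_\theta$ on $J$ are
\begin{equation}\label{extreme}
L\cup\{i\in U\setminus L:w_i>\theta\}\qquad\text{and}\qquad L\cup\{i\in U\setminus L:w_i\ge\theta\}.
\end{equation}
One application of Theorem \ref{thm:sfm}, which we call a \emph{test} at $\theta$, therefore gives the sign of $w_i-\theta$ for every free user.

Let $\theta^*$ be the $k$-th largest $w_i$ among the free users, where $k=\lceil(n-1)/2\rceil$. A test at $\theta$ gives the sign of $\theta^*-\theta$. We describe a sequence of $O(\Lambda^{q+1})$ tests, stopped as soon as one of them is made at $\theta^*$, and we show that this must happen. Suppose that it does not.

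Since $0\le b_i\le\Lambda$, we have $\theta^*\in[\bar y-\Lambda,\bar y]$, where $\bar y$ is the $k$-th largest $y_i$ among the free users. Test both endpoints and bisect. After $O(\Lambda)$ tests we have tested numbers $\theta^-<\theta^*<\theta^+$ with $\theta^+-\theta^-\le\epsilon_0/M$. Put
\[
J'=\big[L\cup\{i\in U\setminus L:w_i\ge\theta^+\},\ \ L\cup\{i\in U\setminus L:w_i>\theta^-\}\big].
\]
The endpoints of $J'$ are known level sets. Its free users satisfy
\[
0\le y_i-\theta^-=b_i+(w_i-\theta^-)\le b_i+\epsilon_0/M .
\]
Thus (\ref{light}) holds on $J'$ with $x_i=y_i-\theta^-$, and we apply Proposition \ref{prop:cover} to $F_{\theta^-}$ on $J'$. For $\theta\in(\theta^-,\theta^+)$ we have $0\le F_\theta-F_{\theta^-}\le\epsilon_0$. The resulting prefix families therefore contain the minimizers of $F_\theta$ on $J'$ for all these $\theta$ at once.

We now use Megiddo's parametric search \cite{megiddo}. Run the algorithm of Lemma \ref{lem:search} for $F_\theta$ on all the families side by side, followed by a tournament among the results, leaving $\theta\in(\theta^-,\theta^+)$ unspecified. Each comparison asks for the sign of a known affine function of $\theta$. For each batch, sort the roots of the nonconstant functions and locate $\theta^*$ among them by binary search, using $O(\Lambda)$ tests. This leaves an open range of $\theta$ around $\theta^*$ on which all comparisons made so far have constant outcomes, and the run continues with these outcomes.

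After $O(\Lambda^q)$ batches we obtain one set that minimizes $F_\theta$ on $J'$ for every $\theta$ in a neighborhood of $\theta^*$. However, some free user of $J'$ has $w_i=\theta^*$. By (\ref{extreme}) for $J'$, this user belongs to every minimizer when $\theta<\theta^*$ and to none when $\theta>\theta^*$. This is a contradiction, so some test is made at $\theta^*$.

The bound for the tests dominates the remaining work, so $\theta^*$ is found in $O(n\Lambda^{\gamma_0+d+q+2})$ time. The last test identifies the users with $w_i=\theta^*$. The other free users fall into two intervals between level sets, each with at most half as many free users as $J$. We recurse on those that have a free user. The recursion has depth $O(\Lambda)$, and the intervals at each depth have total size $O(M)$. Finally, $\gamma_0+d+q+3=\gamma$ and $\Lambda=O(\log\kappa)$.
\end{IEEEproof}

By Theorem \ref{thm:main}, an iteration of (\ref{iteration}) costs one subgradient evaluation and $O(M\Lambda^\gamma)$ time, for any stepsize. Proposition \ref{prop:convergence}(i) then gives achievable rates with utility within $\epsilon$ of the optimum in $O(M\Lambda^\gamma\lceil B^2\Lambda^2/\epsilon^2\rceil)$ time, apart from the subgradient evaluations. Under the hypotheses of part (ii), the dependence on $1/\epsilon$ is logarithmic. Moreover, the projection of $\bs y=0$ on the dominant face is the lexicographically max-min fair rate vector \cite{fujishige}, so this vector is computed exactly in $O(M\Lambda^\gamma)$ time.

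\section{Conclusion}
For any fixed number of receive antennas, exact projection on the capacity region of a Gaussian multiple-access channel takes time linear in the number of users, up to a power of the logarithm of the dynamic range. Gradient projection for a general concave utility therefore needs neither approximate projections nor a restriction on the stepsize to have near-linear cost per iteration.

Our method does not settle whether near-linear time in $M$ can be combined with polynomial dependence on $r$, or whether $\log\kappa$ can be replaced by $\log M$ for arbitrary powers.

\appendices
\section{Algorithm for Ordering the Users of a Narrow Interval}
We prove Proposition \ref{prop:narrow}. Let $[L,U]$ be narrow and let $V=U\setminus L$. By Cholesky factorization, find $\Phi$ with $\Phi K(L)\Phi^\top=I$. For $i\in V$ put $D_i=\Phi A_i\Phi^\top$ and $p_i=\tr D_i=\tr(K(L)^{-1}A_i)$. Then
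\[
p_i\ge1/\kappa,\qquad p(V)\le1,\qquad 0\preceq D(\bs z)\preceq I\quad\text{for }\bs z\in[0,1]^V .
\]
We identify each set of the interval with its part in $V$. After subtracting a constant from $F$, we have
\[
F(\bs z)=\phi(D(\bs z))-x(\bs z),\qquad \phi(X)=\log\det(I+X).
\]

\begin{lemma}\label{lem:classes}
In $O(|V|+1)$ time one can partition $V$ into classes $V_1,\dots,V_q$, some possibly empty, such that
\[
\tr(WD_iWD_j)\ge\frac{p_ip_j}{16r^2}
\]
whenever $I/2\preceq W\preceq I$ and $i,j$ belong to the same class, including the case $i=j$.
\end{lemma}
\begin{IEEEproof}
Let $\bs e$ be the coordinate vector of a largest diagonal entry of $D_i$, and put $\bs v_i=D_i\bs e/\sqrt{\bs e^\top D_i\bs e}$. The Cauchy--Schwarz inequality gives $D_i\succeq\bs v_i\bs v_i^\top$. Also $\|\bs v_i\|^2\ge(\bs e^\top\bs v_i)^2\ge p_i/r$.

Scan the unit vectors $\hat{\bs v}_i=\bs v_i/\|\bs v_i\|$. Assign each to an existing center within distance $1/3$, or make it a new center if there is none. The balls of radius $1/6$ around the centers are disjoint and lie in a ball of radius $7/6$, so there are at most $7^r$ centers. If $i$ and $j$ have the same center, then
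\[
2\hat{\bs v}_i^\top W\hat{\bs v}_j=\hat{\bs v}_i^\top W\hat{\bs v}_i+\hat{\bs v}_j^\top W\hat{\bs v}_j-(\hat{\bs v}_i-\hat{\bs v}_j)^\top W(\hat{\bs v}_i-\hat{\bs v}_j)\ge1-\tfrac49>\tfrac12 .
\]
Hence $\tr(WD_iWD_j)\ge(\bs v_i^\top W\bs v_j)^2\ge p_ip_j/(16r^2)$.
\end{IEEEproof}

\begin{definition}
The \emph{load} of class $c$ and the \emph{excess} are
\[
m_c(\bs z)=\sum_{i\in V_c}p_iz_i,\qquad E(\bs z)=32r^2\Big(F(\bs z)-\min_{S\subseteq V}F(S)\Big).
\]
For $0\le k\le q$ and $\bs t\in\mathbb R^k$, the \emph{penalized excess} is
\[
E_{\bs t}(\bs z)=E(\bs z)+\sum_{c=1}^k\big(m_c(\bs z)-t_c\big)^2 .
\]
\end{definition}

The algorithm uses only differences of values, so it does not need to know the minimum of $F$. By Lemma \ref{lem:classes} with $W=(I+D(\bs z))^{-1}$, we have $\partial_i\partial_jE\le-2p_ip_j$ within a class. Across classes, $\partial_i\partial_jE\le0$. This has two consequences.

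First, $\partial_i\partial_jE_{\bs t}\le0$ for all $i$ and $j$. Thus $E_{\bs t}$ is submodular and is concave in each coordinate.

Second, integrating the mixed derivative of $E$ over the parallelogram with vertices $S\cap S'$, $S$, $S'$ and $S\cup S'$ gives
\begin{equation}\label{crossing}
2\sum_{c=1}^q m_c(S\setminus S')\,m_c(S'\setminus S)\le E(S)+E(S')-E(S\cup S')-E(S\cap S')\le E(S)+E(S').
\end{equation}

\begin{lemma}\label{lem:close}
If $\bs t\in\mathbb R^q$ and $E_{\bs t}(S),E_{\bs t}(S')\le\Gamma$, then $\|D(S)-D(S')\|\le3q\sqrt\Gamma$.
\end{lemma}
\begin{IEEEproof}
Let $a_c=m_c(S\setminus S')$ and $a'_c=m_c(S'\setminus S)$. By (\ref{crossing}), $a_ca'_c\le\Gamma$. Since $E$ is nonnegative on sets, both $m_c(S)$ and $m_c(S')$ are within $\sqrt\Gamma$ of $t_c$, so $|a_c-a'_c|\le2\sqrt\Gamma$. Hence $(a_c+a'_c)^2\le8\Gamma$. Finally, $\|D_i\|\le p_i$ gives $\|D(S)-D(S')\|\le\sum_c(a_c+a'_c)$.
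\end{IEEEproof}

\begin{definition}
A \emph{task of order $k$} is a quadruple $(\bs t,J,\Gamma,\epsilon)$, where $\bs t\in\mathbb R^k$, $J$ is an interval of subsets of $V$,
\[
0<\epsilon\le\min\{1,\Gamma\},\qquad\text{and}\qquad\min_{S\in J}E_{\bs t}(S)\le\Gamma .
\]
Its size is that of $J$. To \emph{solve} it is to find an $\epsilon$-optimal set for $E_{\bs t}$ on $J$.
\end{definition}

When every class is penalized, Lemma \ref{lem:close} permits a local search in the $d$-dimensional space of symmetric matrices.

\begin{lemma}\label{lem:base}
A task of order $q$ and size $n$ can be solved in $O\big(n\Lambda\log(2/\epsilon)\,(\Gamma/\epsilon)^{d/2}\big)$ time.
\end{lemma}
\begin{IEEEproof}
Let $S^\circ$ minimize $E_{\bs t}$ on $J$, and put $\mu=E_{\bs t}(S^\circ)$ and $X^\circ=D(S^\circ)$. For a symmetric matrix $Z$ with $I+Z$ positive definite, let
\[
\psi_Z(X)=\phi(Z)+\tr\big((I+Z)^{-1}(X-Z)\big)-\phi(X),\qquad
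\tilde E(\bs z)=E_{\bs t}(\bs z)+32r^2\psi_Z(D(\bs z)).
\]
Concavity of $\phi$ gives $\psi_Z\ge0$. If $\|Z-X^\circ\|\le1/2$, then $I+X\succeq I/2$ on the segment from $Z$ to $X^\circ$, and Taylor's formula gives $\psi_Z(X^\circ)\le2\|Z-X^\circ\|^2$.

A \emph{trial} at $Z$ has two steps. The first finds a minimizer $\bs z$ of $\tilde E$ over the box that is the convex hull of $J$. The function $\tilde E$ is affine plus $\sum_c(m_c(\bs z)-t_c)^2$, so the classes can be treated separately. For a given load, the affine part is minimized by filling the free coordinates in increasing order of their coefficient divided by $p_i$. What remains is a piecewise quadratic function of the load with at most $n$ pieces. The first step thus takes $O(n\Lambda)$ time.

The second step moves each fractional coordinate in turn to whichever of $0$ and $1$ gives the smaller value of $E_{\bs t}$. By concavity in each coordinate, this never increases $E_{\bs t}$. If $\|Z-X^\circ\|\le1/2$, the resulting set $S\in J$ satisfies
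\begin{equation}\label{trial}
E_{\bs t}(S)\le E_{\bs t}(\bs z)\le\tilde E(\bs z)\le\tilde E(S^\circ)\le\mu+64r^2\|Z-X^\circ\|^2 .
\end{equation}

A ball of radius $\rho$ has a $\delta$-net of $O((1+\rho/\delta)^d)$ grid points. To search a net, we make a trial at each of its points $Z$ with $I+Z$ positive definite and keep the best set. Since $\|X^\circ\|\le1$, searching a $1/(8r)$-net of the unit ball yields a $1$-optimal set, by (\ref{trial}).

Suppose that we have an $s^2$-optimal set $S$, where $\epsilon<s^2\le1$. Both $S$ and $S^\circ$ have penalized excess at most $\Gamma+s^2$. By Lemma \ref{lem:close}, $X^\circ$ lies in the ball of radius $3q\sqrt{\Gamma+s^2}$ around $D(S)$. Searching an $s/(16r)$-net of this ball takes $O((\Gamma/\epsilon)^{d/2})$ trials and, by (\ref{trial}), yields an $(s/2)^2$-optimal set. After $O(\log(2/\epsilon))$ repetitions the task is solved.
\end{IEEEproof}

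We next remove the penalties one at a time. Let $\ell=\lceil\log_2(10M+11)\rceil=O(\Lambda)$.

\begin{lemma}\label{lem:refine}
Consider a task $(\bs t,J,\Gamma,\epsilon)$ of order $k<q$ and size $n$. Let $\bar s$ be the power of $1/2$ with $\epsilon/8<\bar s^2\le\epsilon/2$. One can solve the task, and also compute a chain of sets in $J$ with the following property: for every $\bar s^2$-optimal set $S$ for $E_{\bs t}$ on $J$, the chain has a $3\bar s^2$-optimal member $S'$ with $|m_{k+1}(S)-m_{k+1}(S')|<3\bar s$.

The computation consists of solving tasks of order $k+1$, of total size $O(n\Lambda\log(2/\epsilon))$, whose parameters $\Gamma',\epsilon'$ satisfy
\begin{equation}\label{parameters}
\Gamma'/\epsilon'\le45\ell\,\Gamma/\epsilon,\qquad\epsilon'\ge\epsilon/(8\ell),
\end{equation}
together with $O(n\Lambda\log(2/\epsilon))$ further operations.
\end{lemma}
\begin{IEEEproof}
Write $m=m_{k+1}$ and $\mu=\min_JE_{\bs t}$, and define
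\[
G_\tau(S)=E_{(\bs t,\tau)}(S)=E_{\bs t}(S)+(m(S)-\tau)^2,\qquad h(\tau)=\Big(\min_JG_\tau-\mu\Big)^{1/2}.
\]
For $\sigma<\tau$, the function $G_\sigma$ is submodular, and $G_\tau-G_\sigma$ is a constant minus $2(\tau-\sigma)m$. Since $m(S\cup S')\ge m(S')$, condition (\ref{monge}) holds. The function $h$ is $1$-Lipschitz, being a minimum of functions of the form $\sqrt{a+(m(S)-\tau)^2}$ with $a\ge0$.

For $s=1,\frac12,\frac14,\dots,\bar s$ we maintain a sorted set $\cT_s$ of integer multiples of $s$ such that:
\begin{itemize}
\item[(a)] every $S\in J$ with $E_{\bs t}(S)\le\mu+s^2$ satisfies $\tau\le m(S)<\tau+s$ for some $\tau\in\cT_s$;
\item[(b)] $h(\tau)\le6s$ for all $\tau\in\cT_s$;
\item[(c)] $|\cT_s|\le10n$.
\end{itemize}
These hold for $\cT_1=\{0,1\}$, because all loads lie in $[0,1]$.

At stage $s$, apply Lemma \ref{lem:split} on the whole of $J$, with index set $\cT_s$ and tolerance $\epsilon'=s^2/\ell$. This is permitted because (c) gives $|\cT_s|<2^\ell$. By (b) and Lemma \ref{lem:split}(ii), the minimum of $G_\tau$ on the interval assigned to $\tau$ is at most $\Gamma'=\Gamma+37s^2$. So, by induction along the recursion, each subproblem is a task of order $k+1$ with parameters $\Gamma'$ and $\epsilon'$. They satisfy (\ref{parameters}) because $s^2>\epsilon/8$ and $\Gamma\ge\epsilon$. The tasks of the stage have total size $O(n\Lambda)$.

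We obtain nested sets $S_\tau$, stored by their successive differences, whose values $g_\tau=G_\tau(S_\tau)$ satisfy
\begin{equation}\label{values}
\mu+(m(S_\tau)-\tau)^2\le g_\tau\le\mu+h(\tau)^2+s^2 .
\end{equation}
Let $g=\min_\tau g_\tau$. Applying (a) to a minimizer of $E_{\bs t}$ on $J$ gives an index with $h(\tau)\le s$. Therefore
\begin{equation}\label{best}
\mu\le g\le\mu+2s^2 .
\end{equation}
Keep the indices with $g_\tau\le g+3s^2$, and let $\cT_{s/2}$ consist of $\tau$ and $\tau+s/2$ for every kept $\tau$. We verify the three properties for $\cT_{s/2}$.

If $S$ and $\tau$ are as in (a), then $h(\tau)^2\le G_\tau(S)-\mu\le2s^2$, so
\begin{equation}\label{kept}
g_\tau\le\mu+3s^2\le g+3s^2 .
\end{equation}
Thus $\tau$ is kept, which proves (a) at the next stage.

Every kept index has $g_\tau\le\mu+5s^2$, and hence $h(\tau)\le\sqrt5\,s$. The Lipschitz property gives $h(\tau+s/2)\le(\sqrt5+\frac12)s<6(s/2)$. This proves (b).

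By (\ref{values}), a kept index also satisfies $|m(S_\tau)-\tau|\le\sqrt5\,s$. A given set can therefore equal $S_\tau$ for at most five kept indices. A chain in $J$ has at most $n$ distinct members, so at most $5n$ indices are kept. This proves (c).

At the last stage, $s=\bar s$, a set attaining $g$ solves the task, by (\ref{best}). If $S$ is $\bar s^2$-optimal, take $\tau$ from (a) and put $S'=S_\tau$. By (\ref{values}) and (\ref{kept}), $E_{\bs t}(S')\le\mu+3\bar s^2$ and $|m(S')-\tau|\le\sqrt3\,\bar s$. Hence $|m(S)-m(S')|<3\bar s$, so the sets of the last stage form the required chain. There are $O(\log(2/\epsilon))$ stages, and the bookkeeping in each takes $O(n\Lambda)$ time.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:narrow}]
Apply Lemma \ref{lem:refine} to the task of order $0$ on $[\emptyset,V]$ with $\Gamma=\epsilon=1/(8\kappa^2)$. This is a valid task because the minimum of $E$ is zero. Here $1/(8\kappa)<\bar s\le1/(4\kappa)$. Order $V_1$ so that every member of the resulting chain meets $V_1$ in a prefix.

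Let $S$ be $\epsilon_0$-optimal for $F$. Then $E(S)\le32r^2\epsilon_0=1/(64\kappa^2)<\bar s^2$. Let $S'$ be the member of the chain given by Lemma \ref{lem:refine}, and put $a=m_1(S\setminus S')$ and $a'=m_1(S'\setminus S)$. That lemma and (\ref{crossing}) give
\[
aa'\le2\bar s^2<1/\kappa^2,\qquad|a-a'|<3\bar s<1/\kappa .
\]
Each of $a$ and $a'$ is either zero or at least $1/\kappa$. The first inequality forces one of them to vanish, and the second then forces the other to vanish. Thus $S\cap V_1=S'\cap V_1$ is a prefix of $V_1$.

Repeat the construction with each class in the role of $V_1$. Every $\epsilon_0$-optimal set meets every class in a prefix of its ordering, so the $q$ orderings define the required prefix family.

It remains to bound the time. Tasks of order less than $q$ are solved by Lemma \ref{lem:refine}, and tasks of order $q$ by Lemma \ref{lem:base}. By (\ref{parameters}), every task of order $k$ that arises has $\Gamma/\epsilon\le(45\ell)^k=O(\Lambda^k)$ and $\epsilon\ge(8\kappa^2)^{-1}(8\ell)^{-k}$, so that $\log(2/\epsilon)=O(\Lambda)$. By induction, the tasks of order $k$ have total size $O(n\Lambda^{2k})$. The total time is therefore
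\[
O\big(n\Lambda^{2q}\cdot\Lambda^2\cdot\Lambda^{qd/2}\big)=O(n\Lambda^{\gamma_0}).
\]
\end{IEEEproof}

\end{document}
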